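\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\diam}{\operatorname{diam}}

\title{Matching Lower Bounds for\\ Divergence-Weighted Wasserstein Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu and Raginsky bound the generalization error by joining the posterior of a learning algorithm to a prior through a chain of couplings. We determine how sharp this method can be when each coupling is charged its root-mean-square displacement times the square root of its mutual information with the data. On every geodesic hypothesis space, the shortest chain gives the worst-case expected generalization error over losses with subgaussian increments, up to absolute constants. This holds for each fixed algorithm and data distribution. The main tool is a lemma that converts time-dependent dual potentials into a single loss. On general metric spaces the statement is false: we construct an algorithm on a finite instance space $\cZ$ for which every chain loses a factor of order $\sqrt{\log|\cZ|}$, and we show that this order is the largest possible. Finally, on every finite metric space, the shortest chain gives the exact growth rate of the worst-case error of independent learning problems run in parallel.
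\end{abstract}

\section{Introduction}

The expected generalization error of a learning algorithm can be bounded in terms of the mutual information between its input and its output \cite{RZ,XR,BZV}. When the increments of the loss are subgaussian with respect to a metric $d$ on the hypothesis space, the bound can be applied scale by scale, along partitions or Markov chains that successively coarsen the output \cite{AAV,ZTL,Clerico}. Chu and Raginsky \cite{CR} replaced coarsening by an arbitrary chain of data-dependent couplings from the posterior $P_{W|S}$ to a prior. Their general estimate \cite[Theorem 5]{CR} weights each displacement by a pointwise function of a density ratio. Its corollaries have a simpler shape: they add up quadratic transport costs, weighted by square roots of divergences. One of them \cite[Corollary 5]{CR} follows the $2$-Wasserstein geodesic from posterior to prior, and the authors liken it to Dudley's entropy integral.

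This analogy raises the question of a converse. The sharp results of the theory, as far as we know, all leave the dependence between the index and the process free. The majorizing measure theorem \cite{Tal87} and its relatives under increment conditions \cite{Tal90,Bednorz} concern the supremum. Liu \cite{Liu25} prescribes the marginal law of the index and proves that a rate-distortion integral is two-sided for Gaussian processes; see \cite{Zadik,KC} for Bayesian proofs of such results and for explicit constants. In \cite{Liu26} the mutual information is constrained as well. None of these results gives a lower bound for a specified randomized algorithm, whose output may interact with the data much more weakly than these constraints permit. Here we fix the entire joint law of data and output, and let only the loss vary.

\subsection{The results and the argument, informally}

Let $Z$ be a training example picked uniformly at random from the sample. Let $G(W;Z)$ be the largest expected generalization error of the given algorithm over all losses with subgaussian increments. Define
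\[
\Lambda(W;Z):=\inf\sum_{k=1}^K\sqrt{\E\, d^2(W_{k-1},W_k)\cdot I(W_{k-1},W_k;Z)},
\]
where the infimum is over all chains that start at $W$ and end at a hypothesis independent of $Z$. The usual change of measure gives $G\le\sqrt2\,\Lambda$. We prove three converse statements.

\begin{itemize}
\item \textbf{Geodesic spaces.} If $d$ is geodesic, then $G\ge\Lambda/32$ (Theorem~\ref{thm:geo}). The dual of the shortest-chain problem is a sequence of potentials $x_k(w,z)$ indexed by time, whereas a loss has no time variable. The proof removes this variable without losing more than a constant.

\item \textbf{General metric spaces.} The ratio $\Lambda/G$ can be of order $\sqrt{\log|\cZ|}$, and no larger (Theorem~\ref{thm:gap}). The obstruction is that a chain has only one clock. Different parts of the posterior may need steps of different sizes, and each part is charged for the information it holds while it waits for the others. Geodesics allow long steps to be subdivided, which removes the conflict.

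\item \textbf{Products.} For $m$ independent copies of a finite problem, $G/m$ converges to $\sqrt2\,\Lambda$ (Theorem~\ref{thm:prod}). Thus $\Lambda$ has an exact operational meaning even when it is a poor bound for one copy.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic definitions.} The hypothesis space $(\cW,d)$ is a complete separable metric space with a base point $w_0$, and the instance space $\cZ$ is standard Borel. When $\cZ$ is finite, we discard points of probability zero. We call $\cW$ \emph{geodesic} if any two points are the endpoints of an isometric copy of an interval. Closed convex subsets of separable Banach spaces and complete connected Riemannian manifolds are examples. We write $\sW_p$ for the $p$-Wasserstein distance and $[N]$ for $\{1,\dots,N\}$. Logarithms are natural. A random variable $\xi$ is \emph{$\sigma$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$; this forces $\E\xi=0$.

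\paragraph{The worst-case generalization error.} An algorithm $P_{W|S}$ receives an i.i.d.\ sample $S=(Z_1,\dots,Z_n)$ from $P_Z$. For a loss $\ell$, put
\[
X(w,z):=\E\,\ell(w,Z_1)-\ell(w,z),\qquad \gen(w,S):=\frac1n\sum_{i=1}^nX(w,Z_i).
\]
Let $J$ be uniform on $[n]$ and independent of $(S,W)$, and let $Z:=Z_J$. Then $Z\sim P_Z$ and $\E\gen(W,S)=\E X(W,Z)$. This is the individual-sample viewpoint of \cite{BZV}. We assume throughout that
\begin{equation}\label{eq:standing}
I(W;Z)<\infty,\qquad \E\,d^2(W,w_0)<\infty .
\end{equation}
A measurable function $X:\cW\times\cZ\to\R$ is \emph{admissible} if, for all $u,v\in\cW$,
\begin{equation}\label{eq:adm}
\E X(u,Z)=0\qquad\text{and}\qquad X(u,Z)-X(v,Z)\ \text{ is $d(u,v)$-subgaussian}.
\end{equation}
Since moment generating functions factor, the increment condition holds if and only if it holds for the process $\sqrt n\gen(\cdot,S)$. Up to an absolute constant, it is therefore the hypothesis of \cite[Theorem 5]{CR}. Set
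\[
G(W;Z):=\sup\{\E X(W,Z):X\text{ admissible}\}.
\]
This is the best possible bound on $\E\gen(W,S)$ that depends only on $P_Z$, $P_{W|S}$ and $d$. The functions $X$ in our lower bounds depend on $z$ through a finite partition. They therefore come from the nonnegative losses $\ell(w,z)=\max_{z'}X(w,z')-X(w,z)$.

\paragraph{Links and chains.} A \emph{link} is a pair $(U,V)$ of random hypotheses, jointly distributed with $Z$ in an arbitrary way. Its \emph{length} is
\[
\len(U,V):=\sqrt{\E\,d^2(U,V)\cdot I(U,V;Z)},
\]
taken to be infinite if either factor is infinite. A \emph{chain} is a finite sequence $W_0,\dots,W_K$ such that $(W_0,Z)$ has the law of $(W,Z)$ and $W_K$ is independent of $Z$. Then $\Lambda(W;Z)$ is the infimum of $\sum_k\len(W_{k-1},W_k)$ over all chains. For a given chain we abbreviate
\[
D_k:=\E\,d^2(W_{k-1},W_k),\qquad I_k:=I(W_{k-1},W_k;Z).
\]
The next proposition records the upper bound, which follows the arguments of \cite{ZTL,CR}. All proofs are given in Appendix~\ref{app:proofs}.

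\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item[(i)] If $g$ is measurable and $g(u,v,Z)$ is $d(u,v)$-subgaussian for all $u,v$, then $\E g(U,V,Z)\le\sqrt2\len(U,V)$ for every link of finite length.
\item[(ii)] For every link of finite length,
\[
|\Lambda(U;Z)-\Lambda(V;Z)|\le\len(U,V),\qquad |G(U;Z)-G(V;Z)|\le\sqrt2\len(U,V).
\]
\item[(iii)] $G(W;Z)\le\sqrt2\,\Lambda(W;Z)\le\sqrt{2/n}\;\Lambda(W;S)$, where $\Lambda(W;S)$ is defined with $S$ in place of $Z$.
\end{enumerate}
\end{proposition}

\section{The stationarization lemma}\label{sec:lemma}

Fix a finite probability space. Call a sequence $x=(x_k)_{k\ge0}$ of random variables on it a \emph{potential} if $x_k=0$ for all large $k$ and $\E e^{x_k-x_{k+1}}\le1$ for all $k$. The following lemma replaces a potential by one random variable, in such a way that nearby potentials remain nearby.

\begin{lemma}\label{lm:stat}
To every potential $x$ one can assign a random variable $Y(x)$, with $Y(x)\ge x_0$ and $\E Y(x)=0$, so that the following holds. If two potentials $x,x'$, an integer $m\ge1$ and a number $c\ge0$ satisfy
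\begin{equation}\label{eq:twotime}
\E\exp\Big(\frac{x_k-x'_{k+m}}m\Big)\le e^c,\qquad \E\exp\Big(\frac{x'_k-x_{k+m}}m\Big)\le e^c\qquad\text{for all }k\ge0,
\end{equation}
then
\begin{equation}\label{eq:stat}
\E\exp\Big(\frac{Y(x)-Y(x')}{6m}\Big)\le e^{8+c/2}.
\end{equation}
\end{lemma}

The constants do not depend on the time horizon or on the probability space. A first candidate for $Y(x)$ is $\max_k(x_k-k)$, which dominates $x_0$ and has nonpositive mean. However, the maximizing time is random, so that using \eqref{eq:twotime} at that time calls for a union bound over the horizon. We maximize instead over averages of $x$ on blocks of times, with a reward for long blocks. The size of the reward is tuned to make the result centered. This same tuning forces the position and the length of the optimal block to be comparable to one deterministic scale, and the union bound then costs only a constant.

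\section{Two-sided estimates on geodesic spaces}\label{sec:geo}

Potentials arise from convex duality, as discrete counterparts of the Hamilton--Jacobi subsolutions in dynamic optimal transport \cite{BB,Villani}.

\begin{lemma}\label{lm:dual}
Let $\cZ$ be finite, and let $W$ take values in a finite set $F\subseteq\cW$. Suppose that $a,\delta>0$ and an integer $K\ge1$ satisfy
\begin{equation}\label{eq:horizon}
\frac a2+\diam(F)\sqrt{\frac a{K\delta}}<\Lambda(W;Z).
\end{equation}
Then there are functions $x_k:F\times\cZ\to\R$, $k\ge0$, vanishing for $k\ge K$, such that $\delta\,\E x_0(W,Z)>a$ and
\begin{equation}\label{eq:dual}
\E\exp\big(x_k(u,Z)-x_{k+1}(v,Z)\big)\le\exp\big(d^2(u,v)/\delta^2\big)\qquad\text{for all }k\ge0,\ u,v\in F.
\end{equation}
\end{lemma}

Taking $u=v$ shows that each hypothesis carries a potential. Applying \eqref{eq:dual} to $m$ equal steps along a geodesic gives \eqref{eq:twotime}. Combining the two lemmas in this way, we obtain our main result.

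\begin{theorem}\label{thm:geo}
If $(\cW,d)$ is geodesic, then for every data distribution and every algorithm satisfying \eqref{eq:standing},
\[
\frac1{32}\,\Lambda(W;Z)\le G(W;Z)\le\sqrt2\,\Lambda(W;Z).
\]
\end{theorem}

Consequently, no bound that uses the loss only through \eqref{eq:adm} can improve on $\sqrt2\,\Lambda$ by a factor of $46$, for any algorithm or sample size. This applies in particular to the pointwise bound of \cite[Theorem 5]{CR}.

It is essential to optimize the curve. Up to an additive term, Corollary 5 of \cite{CR} bounds the generalization error by
\begin{equation}\label{eq:CRgeo}
\sqrt{\frac2n}\sum_k\E\Big[\sW_2(P_{W_k|S},P_{W_{k-1}|S})\sqrt{D(P_{W_kW_{k-1}|S}\|P_{W_kW_{k-1}})}\Big],
\end{equation}
where the $P_{W_k|S}$ lie on the $\sW_2$-geodesic from $P_{W|S}$ to $P_W$ and neighbors are coupled optimally. Take $n=1$, $\cW=[0,1]$, and $W=Z$ uniform on $\{1/M,\dots,1\}$, with $M\ge2$. The geodesic and its optimal couplings are realized by $W_t=(1-t)Z+t\bar W$, where $\bar W$ is an independent copy of $W$. Any two points of this path determine $Z$, so every divergence in \eqref{eq:CRgeo} equals $\log M$. Hence \eqref{eq:CRgeo} is of order $\sqrt{\log M}$, however the geodesic is subdivided. By contrast, dyadic rounding gives $\Lambda\le\sum_{k\ge1}2^{-k}\sqrt{k\log2}<2$.

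Every metric space can be made geodesic by admitting randomized hypotheses. Let $\mathcal P_1(\cW)$ be the space of probability measures on $\cW$ with a finite first moment, equipped with $\sW_1$.

\begin{corollary}\label{cor:mix}
For any $(\cW,d)$, let $\Lambda^*:=\Lambda(\delta_W;Z)$, computed with chains that take values in $\mathcal P_1(\cW)$. Then $\Lambda^*/32\le G(W;Z)\le\sqrt2\,\Lambda^*$.
\end{corollary}

\section{Estimates on general metric spaces}\label{sec:gap}

We next show that chains confined to $\cW$ can be much worse, and determine by how much. For comparison, when $n=1$ the bound of \cite[Theorem 5]{CR} is an absolute multiple of
\begin{equation}\label{eq:CRpoint}
\sum_k\E\Bigg[d(W_{k-1},W_k)\sqrt{\log\Big(1+\frac{\mathrm dP_{W_{k-1}W_k|Z}}{\mathrm d\rho_k}(W_{k-1},W_k)\Big)}\Bigg]+\sum_k\int d(u,v)\,\rho_k(\mathrm du,\mathrm dv),
\end{equation}
where the $\rho_k$ are arbitrary probability measures on $\cW\times\cW$.

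\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ for which the following statements hold.
\begin{enumerate}
\item[(a)] If $\cZ$ is finite, then $\Lambda(W;Z)\le C\sqrt{\log(e|\cZ|)}\;G(W;Z)$ on every metric space.
\item[(b)] For every integer $N\ge1$, there are a finite metric space and an algorithm with $n=1$ and $Z$ uniform on $64^N$ points, such that
\[
G(W;Z)\le5,\qquad \Lambda(W;Z)\ge\frac{\sqrt N}{2500}.
\]
Moreover, \eqref{eq:CRpoint} is at most $C$ for a suitable chain and suitable $\rho_k$.
\end{enumerate}
\end{theorem}

The lower bound in (b) holds for all chains. It therefore covers the Markov chains behind the mutual information estimates in \cite[Theorem 1]{ZTL} and \cite[Corollary 4]{CR}. (On finite spaces, an infinite chain whose joint laws with $Z$ converge to $P_{WZ}$ at one end and to a product law at the other can be truncated at vanishing cost.) Thus the pointwise density ratio in \eqref{eq:CRpoint} can save an unbounded factor over mutual information, even after the chain is optimized. By Theorem~\ref{thm:geo}, it cannot do so on a geodesic space.

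\paragraph{The construction.} Let $M:=64^N$ and $\cZ:=[M]$. For $j\in[N]$ put $q_j:=2^{j+1}$. The component $\cW_j$ consists of all pairs $(y,a)$, where $y$ is a $q_j^2\times M$ matrix of signs and $a\in[q_j^2]$ is a \emph{pointer} to one of its rows. There are two kinds of edges in $\cW_j$:
\begin{itemize}
\item a \emph{pointer edge} changes $a$ to any other row, and has length $1/q_j$;
\item an \emph{entry edge} flips one entry in row $a$, and has length $1/(q_j\sqrt N)$.
\end{itemize}
Let $\cW$ be the disjoint union of the $\cW_j$, and let $d$ be the shortest-path distance truncated at $N$. Points in different components are then at distance $N$.

The algorithm draws a uniform $j\in[N]$, a uniform point $(y,a_0)\in\cW_j$, and uniform rows $a_1,\dots,a_{q_j}$, independently given $j$ and independently of $Z$. In round $i=1,\dots,q_j$, it moves the pointer to $a_i$ and then sets $y_{a_i,Z}:=+1$. The output $W$ is the final state.

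Each component can be undone at constant cost by reversing its rounds. But to do this cheaply, component $j$ needs about $q_j$ steps of size $1/q_j$: shorter steps make no progress, and faster progress reveals too much about $Z$. The $N$ components must then take turns, and the proof shows that this costs a factor $\sqrt N$.

\section{An exact formula for products}\label{sec:prod}

Let $(W^m,Z^m)$ consist of $m$ independent copies of $(W,Z)$. Regard $Z^m$ as a single instance, and equip $\cW^m$ with the metric $d_m(u,v):=(\sum_id^2(u_i,v_i))^{1/2}$. A loss on the product may combine the coordinates in any way.

\begin{theorem}\label{thm:prod}
If $\cW$ and $\cZ$ are finite, then
\[
\lim_{m\to\infty}\frac1m\,G(W^m;Z^m)=\sqrt2\,\Lambda(W;Z).
\]
\end{theorem}

The idea of passing to products and using types is taken from Liu's lifting argument \cite{Liu25}. Here the extremal loss is built from $\Lambda$ itself, evaluated at the joint type of the hypothesis and the instance.

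Theorem~\ref{thm:prod} shows that the constant $\sqrt2$ in Proposition~\ref{prop:upper} is optimal. It also shows that, on finite spaces, $\sqrt2\,\Lambda$ is the smallest upper bound on $G$ that is subadditive under these products. Together with the earlier theorems, it tells us how $G$ itself behaves.

\begin{corollary}\label{cor:tensor}
If $\cW$ is geodesic, then $G(W^m;Z^m)\le46\,m\,G(W;Z)$ for all $m$. On finite metric spaces, the ratio $G(W^m;Z^m)/(m\,G(W;Z))$ can exceed an absolute multiple of $\sqrt{\log|\cZ|}$ for large $m$.
\end{corollary}

\section{Conclusion and open questions}

The divergence-weighted Wasserstein length suggested by \cite{CR}, once minimized over curves, characterizes the worst-case generalization error of each algorithm on a geodesic space. Without geodesics, its largest possible loss is of order $\sqrt{\log|\cZ|}$. Our converse concerns the worst admissible loss. It does not give a lower bound for a specified loss or Gaussian process, and it does not replace the majorizing measure theorem. We have not optimized the constant $32$. We also leave open the largest value of $\Lambda/G$ on nonconvex subsets of Hilbert space, and the form of a converse for the tail bounds of \cite{CR}.

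\appendix

\section{Elementary facts about subgaussian variables}

\begin{proposition}\label{prop:facts}
There are absolute constants $c_0,C_1>0$ such that the following hold for every integrable random variable $\xi$.
\begin{enumerate}
\item[(i)] If $\E\xi=0$ and $\log\E e^{\lambda\xi}\le8+18\lambda^2$ for all $\lambda\in\R$, then $\xi$ is $64$-subgaussian.
\item[(ii)] If $\E\xi=0$ and $\E e^{\xi^2/2}\le1+c_0$, then $\xi$ is $1$-subgaussian.
\item[(iii)] If $\E e^{\xi^2}\le e$, then $\xi-\E\xi$ is $C_1$-subgaussian.
\item[(iv)] If $|\xi|\le1$ and $\PP[\xi\ne0]\le e^{-2N}$, where $N\ge1$, then $\xi-\E\xi$ is $(2/\sqrt N)$-subgaussian.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\kappa(\lambda):=\log\E e^{\lambda\xi}$. For $|\lambda|\ge2/3$ we have $\kappa(\lambda)\le36\lambda^2$. By convexity, $\kappa(\lambda)\le24|\lambda|$ for $|\lambda|\le2/3$. Hence $\kappa(\lambda)\le576\lambda^2$ for $|\lambda|\ge1/24$, and $\kappa(\pm1/24)\le1$. For $|\theta|\le1$, the power series gives
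\[
e^{\theta t}-1-\theta t\le\theta^2(e^{|t|}-1-|t|)\le\theta^2(e^t+e^{-t}-2).
\]
Taking $t=\xi/24$ and $\theta=24\lambda$, we get $\kappa(\lambda)\le576(2e-2)\lambda^2\le64^2\lambda^2/2$ for $|\lambda|\le1/24$.

(ii) The quantity $e^{\lambda t}-1-\lambda t$ is at most $\lambda^2t^2$ if $|\lambda|,|t|\le1$. It is at most $t^2e^{|\lambda|}$ if $|t|\le1\le|\lambda|$, and symmetrically if $|\lambda|\le1\le|t|$. It is at most $e^{\lambda^2/2}e^{t^2/2}$ if $|\lambda|,|t|\ge1$. In every case it is at most $c_0^{-1}(e^{\lambda^2/2}-1)(e^{t^2/2}-1)$ for a small absolute $c_0$. Put $t=\xi$ and take expectations.

(iii) By Jensen's inequality, $(\E\xi)^2\le1$. For $C_1\ge1$, a second use of it gives $\E\exp\big((\xi-\E\xi)^2/(2C_1^2)\big)\le\E\exp\big((\xi^2+1)/C_1^2\big)\le e^{2/C_1^2}$. Now apply (ii) with $C_1$ large.

(iv) If $|\lambda|\le N$, then
\[
\log\E e^{\lambda(\xi-\E\xi)}\le\E[e^{\lambda\xi}-1-\lambda\xi]\le\tfrac12\lambda^2e^{N}e^{-2N}\le2\lambda^2/N.
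\]
If $|\lambda|\ge N$, the left side is at most $2|\lambda|\le2\lambda^2/N$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\paragraph{Proof of Proposition~\ref{prop:upper}.}
(i) The exponential of $\lambda g-\lambda^2d^2/2$ has integral at most $1$ under $P_{UV}\otimes P_Z$. The Donsker--Varadhan inequality gives
\[
\lambda\,\E g(U,V,Z)\le\frac{\lambda^2}2\,\E\,d^2(U,V)+I(U,V;Z).
\]
The same argument applied to $|g|-d^2/2$ shows that $g(U,V,Z)$ is integrable. Optimize over $\lambda>0$.

(ii) A chain for $V$ can be attached to the link $(U,V)$ by generating it conditionally on $(V,Z)$. This proves the first inequality. The second follows from (i) with $g(u,v,z)=\pm(X(u,z)-X(v,z))$.

(iii) The link $(W,w_0)$ has finite length by \eqref{eq:standing}, so $X(W,Z)$ is integrable for every admissible $X$. Sum (i) along a chain and use $\E X(W_K,Z)=0$ to get the first inequality. For the second, take a chain for $(W,S)$ independent of $J$. Independence of the $Z_i$ gives
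\[
I(U,V;Z_J)\le\frac1n\sum_{i=1}^nI(U,V;Z_i)\le\frac1nI(U,V;S)
\]
for each of its links. \qed

\subsection{Proofs for Section~\ref{sec:lemma}}

\paragraph{Proof of Lemma~\ref{lm:stat}.}
A \emph{block} is a nonempty finite interval $B$ of nonnegative integers. Write $\langle x\rangle_B:=|B|^{-1}\sum_{k\in B}x_k$. For $\tau\ge0$, define
\begin{equation}\label{eq:Ytau}
Y_\tau(x):=\tau+\max_B\Big\{\langle x\rangle_B-2\max B+\min\big(\tau,\sqrt{\tau|B|}\big)\Big\}.
\end{equation}
The maximum is attained because $x$ is bounded. The block $\{0\}$ shows that $Y_\tau(x)\ge x_0$. The last term in braces is nondecreasing and $1$-Lipschitz in $\tau$, so
\begin{equation}\label{eq:lip}
\tau'-\tau\le Y_{\tau'}(x)-Y_\tau(x)\le2(\tau'-\tau),\qquad0\le\tau\le\tau'.
\end{equation}

\emph{Step 1: the choice of $\tau$.} Put $\alpha_k:=x_{k+1}-x_k$ and
\[
x^*:=x_0+\sum_{k\ge0}\big(\alpha_k-1+e^{-\alpha_k}\big).
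\]
Only finitely many summands are nonzero, and each is at least $\max(0,\alpha_k-1)$. Hence $x_k\le x^*+k$ for all $k$. Since $x_0+\sum_k\alpha_k=0$ and $\E e^{-\alpha_k}\le1$, we also have $\E x^*\le0$. If $B$ attains the maximum in \eqref{eq:Ytau}, then
\[
Y_\tau(x)\le2\tau+x^*-\max B.
\]
In particular, $\E Y_0(x)\le0$. By \eqref{eq:lip}, there is a unique number $\tau=\tau(x)\ge0$ with $\E Y_\tau(x)=0$. Define $Y(x):=Y_{\tau(x)}(x)$. From now on, $B$ denotes a (random) maximizing block for this $\tau$. The last display gives
\begin{equation}\label{eq:position}
\E\max B\le2\tau.
\end{equation}

\emph{Step 2: the block $B$ has bounded selection bias.} We claim that every sequence of random variables $g=(g_k)_{k\ge0}$ with $\E e^{g_k}\le1$ satisfies
\begin{equation}\label{eq:select}
\E\exp\Big(\frac{\langle g\rangle_B-14}6\Big)\le1.
\end{equation}
Put $\sigma:=\tau+1$. The weights $p_k:=\sigma/((\sigma+k)(\sigma+k+1))$, $k\ge0$, decrease and sum to $1$. For a sequence $h$ and a block $B'$, set
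\[
T_h:=\sum_kp_ke^{h_k},\qquad \beta(B'):=\frac{\sigma+1+\max B'}\sigma.
\]
For $k\in B'$ we have $1/p_k\le\sigma\beta(B')^2$, and therefore
\begin{equation}\label{eq:avg}
\langle h\rangle_{B'}\le\log\langle e^h\rangle_{B'}\le\log\Big(T_h\,\beta(B')^2\frac\sigma{|B'|}\Big).
\end{equation}
Write $\beta:=\beta(B)\ge1$, $l:=|B|$ and $r:=\sigma/l$. By \eqref{eq:position}, $\E\beta\le3$. Let $\gamma_k:=(x_k-x_{k+1})_+$. Then $T_\gamma\ge1$ and $\E T_\gamma\le2$. We show that
\begin{equation}\label{eq:short}
\log r\le8+\log(T_\gamma\beta^2).
\end{equation}

This is clear when $r\le4$. If $r>4$, then $\tau\ge3\sigma/4>2l$. Compare $B$ with the doubled block $B':=B\cup(B+l)$. In \eqref{eq:Ytau}, passing from $B$ to $B'$ increases the reward by
\[
(\sqrt2-1)\sqrt{\tau l}\ge l\sqrt r/3
\]
and increases the penalty by $2l$. It decreases the average of $x$ by
\[
\frac1{2l}\sum_{k\in B}(x_k-x_{k+l})\le\frac12\sum_{i\in B'}\gamma_i=l\,\langle\gamma\rangle_{B'}.
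\]
Since $B$ is optimal, $\sqrt r/3\le2+\langle\gamma\rangle_{B'}$. Also $\beta(B')=\beta+1/r\le5\beta/4$ and $|B'|=2l$, so \eqref{eq:avg} gives
\[
\sqrt r/3\le2+\log(T_\gamma\beta^2)+\log r.
\]
The function $\sqrt r/3-2\log r$ is minimized at $r=144$, where it exceeds $-6$. This proves \eqref{eq:short}.

Combining \eqref{eq:avg} and \eqref{eq:short}, we obtain $\langle g\rangle_B\le8+\log(T_gT_\gamma\beta^4)$. By H\"older's inequality,
\[
\E(T_gT_\gamma\beta^4)^{1/6}\le(1\cdot2\cdot3^4)^{1/6}\le e,
\]
and \eqref{eq:select} follows.

\emph{Step 3: comparison of two potentials.} Assume \eqref{eq:twotime}, and let $\tau=\tau(x)$ and $\tau'=\tau(x')$. Apply \eqref{eq:select} to $g_k:=(x_k-x'_{k+m})/m-c$. Then $\xi:=(\langle g\rangle_B-14)/6$ satisfies $\E e^\xi\le1$, and hence $\E\xi\le0$. Using the shifted block $B+m$ in the definition of $Y_\tau(x')$, we get
\begin{equation}\label{eq:shift}
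Y_\tau(x)-Y_\tau(x')\le m\big(c+\langle g\rangle_B\big)+2m=m(c+16+6\xi).
\end{equation}
Thus $-\E Y_\tau(x')\le m(c+16)$. If $\tau\le\tau'$, then \eqref{eq:lip} and $\E Y_{\tau'}(x')=0$ give $\tau'-\tau\le m(c+16)$. The hypothesis is symmetric in $x$ and $x'$, so $|\tau-\tau'|\le m(c+16)$ in all cases. By \eqref{eq:lip} and \eqref{eq:shift},
\[
Y(x)-Y(x')\le m(c+16+6\xi)+2|\tau-\tau'|\le6m\,(c/2+8+\xi).
\]
This implies \eqref{eq:stat}. \qed

\subsection{Proofs for Section~\ref{sec:geo}}

\paragraph{Proof of Lemma~\ref{lm:dual}.}
Let $\Pi$ be the compact convex set of laws of $(Z,W_0,\dots,W_K)$ on $\cZ\times F^{K+1}$ under which $(W_0,Z)$ has the law of $(W,Z)$. No condition is imposed on $W_K$. Consider the continuous function
\[
\mathcal A:=\sum_{k=1}^K\big(\delta I_k+D_k/\delta\big)
\]
on $\Pi$. Suppose that $\mathcal A\le a$ at some point of $\Pi$. Then $I(W_k;Z)\le I_k\le a/(K\delta)$ for some $k$. Stop at $W_k$ and append a link to a fixed point of $F$. The result is a chain of length at most $a/2+\diam(F)\sqrt{a/(K\delta)}$, which contradicts \eqref{eq:horizon}. Hence $\min_\Pi\mathcal A>a$.

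Let $\mathcal F$ be the convex set of functions $f:F\times F\times\cZ\to\R$ such that $\E e^{f(u,v,Z)}\le e^{d^2(u,v)/\delta^2}$ for all $u,v$. The Donsker--Varadhan formula, applied for each pair $(u,v)$, gives
\[
I_k+D_k/\delta^2=\sup_{f\in\mathcal F}\E f(W_{k-1},W_k,Z).
\]
The minimax theorem applies to a bilinear function on a product of two convex sets, one of which is compact \cite{Sion}. It yields $f_1,\dots,f_K\in\mathcal F$ such that
\[
\sum_{k=1}^K\E f_k(W_{k-1},W_k,Z)>a/\delta\qquad\text{for every law in }\Pi.
\]
Set $x_k:=0$ for $k\ge K$, and define recursively
\[
x_k(u,z):=\min_{v\in F}\{f_{k+1}(u,v,z)+x_{k+1}(v,z)\},\qquad k<K.
\]
Then \eqref{eq:dual} holds. The path that starts at $W$ and follows the minimizers has a law in $\Pi$, and along it $\sum_kf_k=x_0(W,Z)$. Therefore $\E x_0(W,Z)>a/\delta$. \qed

\paragraph{Proof of Theorem~\ref{thm:geo}.}
In view of Proposition~\ref{prop:upper}, only the lower bound is needed.

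\emph{Step 1: reduction to finite ranges.} Round $W$ to the nearest of the first $i$ points of a dense sequence that starts with $w_0$, and call the result $W'$. Then $\E d^2(W,W')\to0$ by dominated convergence, while $I(W,W';Z)=I(W;Z)$. By Proposition~\ref{prop:upper}(ii), we may assume that $W$ has finite range.

Next, let $Z'$ be the cell containing $Z$ in the $i$th member of an increasing sequence of finite partitions that generates the $\sigma$-field of $\cZ$. Let $W''$ have conditional law $P_{W|Z'}$ given $Z$, and couple it maximally with $W$ given $Z$. Martingale convergence gives $\PP[W''\ne W]\to0$. Both hypotheses lie in a fixed finite set, so $\len(W,W'')\to0$. A chain for $(W'',Z')$ can be generated using $Z$ only through $Z'$, and an admissible function of $(w,Z')$ is an admissible function of $(w,Z)$. Hence
\[
\Lambda(W'';Z)\le\Lambda(W'';Z'),\qquad G(W'';Z')\le G(W'';Z).
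\]
By Proposition~\ref{prop:upper}(ii) again, we may assume that $\cZ$ is finite.

\emph{Step 2: a loss on a finite set.} We may suppose that $\Lambda(W;Z)>0$. Fix $0<a<2\Lambda(W;Z)$ and a finite set $F_0$ that contains $w_0$ and the range of $W$. For an integer $i$, put $\delta:=1/i$ and $K:=i^2$. Choose a geodesic between each pair of points of $F_0$. Let $F$ consist of $F_0$ and all points that divide these geodesics into $m$ equal parts, for $m\le K$. Since $\diam(F)\le2\diam(F_0)$, condition \eqref{eq:horizon} holds for large $i$.

Take the functions $x_k$ from Lemma~\ref{lm:dual}. For each $u\in F$, the sequence $x(u):=(x_k(u,Z))_k$ is a potential. Let $u,v\in F_0$, and let $u=u_0,\dots,u_m=v$ be the division points. Then
\[
x_k(u,Z)-x_{k+m}(v,Z)=\sum_{t=1}^m\big(x_{k+t-1}(u_{t-1},Z)-x_{k+t}(u_t,Z)\big).
\]
By convexity of the exponential and \eqref{eq:dual}, the potentials $x(u),x(v)$ satisfy \eqref{eq:twotime} with $c=d^2(u,v)/(m\delta)^2$. Define
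\[
H_i(u,Z):=\delta\,Y(x(u))-\delta\,Y(x(w_0)).
\]
By Lemma~\ref{lm:stat}, $H_i(u,Z)$ is centered for every $u$, we have $\E H_i(W,Z)\ge a$, and
\begin{equation}\label{eq:almost}
\log\E\exp\big(\lambda(H_i(u,Z)-H_i(v,Z))\big)\le8+18\lambda^2d^2(u,v),\qquad u,v\in F_0,
\end{equation}
whenever $|\lambda|=i/(6m)$ with $1\le m\le i^2$. Negative $\lambda$ are covered by exchanging $u$ and $v$.

Every real number is a limit of such values of $\lambda$ as $i\to\infty$. Since $\cZ$ is finite and $H_i(w_0,\cdot)=0$, inequality \eqref{eq:almost} also shows that the $H_i$ are uniformly bounded on $F_0\times\cZ$. A subsequential limit $H$ is centered, has $\E H(W,Z)\ge a$, and satisfies \eqref{eq:almost} for all real $\lambda$. By Proposition~\ref{prop:facts}(i), the function $H/64$ is admissible on $F_0$.

\emph{Step 3: passage to all of $\cW$.} Condition \eqref{eq:adm} implies
\begin{equation}\label{eq:pathlip}
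|X(u,z)-X(v,z)|\le d(u,v)\sqrt{2\log(1/P_Z(z))}.
\end{equation}
By Tychonoff's theorem, the functions on $\cW\times\cZ$ with $|X(u,z)|\le d(u,w_0)\sqrt{2\log(1/P_Z(z))}$ form a compact set. For each $F_0$ as above, those that are admissible on $F_0$ and satisfy $\E X(W,Z)\ge a/64$ form a closed subset. It is nonempty by Step 2, on extending $H/64$ by zero. These subsets have the finite intersection property, so they have a common point $X$. This function is measurable by \eqref{eq:pathlip}, and hence admissible. Thus $G(W;Z)\ge a/64$. Let $a\uparrow2\Lambda(W;Z)$. \qed

\paragraph{Proof of Corollary~\ref{cor:mix}.}
The space $\mathcal P_1(\cW)$ is complete and separable. It is geodesic by linear interpolation, and $w\mapsto\delta_w$ is an isometry. Admissible functions on $\mathcal P_1(\cW)$ therefore restrict to admissible functions on $\cW$.

Conversely, extend an admissible $X$ by $X(\mu,z):=\int X(w,z)\,\mu(\mathrm dw)$. For each $\mu$, this integral exists for almost every $z$; set it to zero elsewhere. Let $\pi$ be an optimal coupling of $\mu\ne\nu$, and let $c=\sW_1(\mu,\nu)$. Then $X(\mu,Z)-X(\nu,Z)$ is the average of the $c$-subgaussian variables $c\,(X(u,Z)-X(v,Z))/d(u,v)$ under the probability measure $c^{-1}d(u,v)\,\pi(\mathrm du,\mathrm dv)$. By Jensen's inequality it is $c$-subgaussian. So $G$ has the same value on both spaces, and Theorem~\ref{thm:geo} applies. \qed

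\subsection{Proofs for Section~\ref{sec:gap}}

\paragraph{Proof of Theorem~\ref{thm:gap}(a).}
As in Step 1 above, we may assume that $W$ has finite range. Given $Z=z$, let $(W,\bar W)$ be a $\sW_1$-optimal coupling of $P_{W|Z=z}$ and $P_W$. Then $\bar W$ is independent of $Z$. Put
\[
h(z):=\log\frac e{P_Z(z)},\qquad \Theta:=\E\big[d(W,\bar W)\sqrt{h(Z)}\big].
\]

We first bound $\Theta$ by $G$. Kantorovich--Rubinstein duality gives $1$-Lipschitz functions $f_z$ with $\E[f_z(W)-f_z(\bar W)\mid Z=z]=\E[d(W,\bar W)\mid Z=z]$. The centered function
\[
X(w,z):=\sqrt{h(z)}\,f_z(w)-\E\big[\sqrt{h(Z)}\,f_Z(w)\big]
\]
satisfies $\E X(W,Z)=\Theta$. With $h_0:=\log(e|\cZ|)$, Jensen's inequality gives $\E e^{h(Z)/h_0}\le(e|\cZ|)^{1/h_0}=e$. By Proposition~\ref{prop:facts}(iii), $X/(C_1\sqrt{h_0})$ is admissible. Hence $\Theta\le C_1\sqrt{h_0}\,G(W;Z)$.

It remains to show that $\Lambda\le2\Theta$. Let $t:=d(W,\bar W)/\sqrt{h(Z)}$. For $k\in\mathbb Z$, let $W_k:=\bar W$ if $t\le2^k$, and $W_k:=W$ otherwise. As $t$ takes finitely many values, this is a finite chain after trivial links are deleted. Its $k$th link moves only when $2^{k-1}<t\le2^k$, so
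\[
\sum_k2^{-k}D_k\le\Theta.
\]
Let $E_k:=\{t>2^{k-1}\}$ and $O:=(W_{k-1},W_k,\mathbf 1_{E_k})$. Then $I_k\le\E\log\big(P_{Z|O}(Z|O)/P_Z(Z)\big)$. On $E_k$, the logarithm is at most $h(Z)-1$. Off $E_k$, observing $O$ is the same as observing $\bar W$ and $E_k^c$. Since $\bar W$ is independent of $Z$, the logarithm is then at most $\log(1/s)$, where $s:=\PP[E_k^c\mid\bar W]$. The contribution of $E_k^c$ is thus at most $\E[s\log(1/s)]\le\E[1-s]=\PP[E_k]$. It follows that $I_k\le\E[h(Z)\mathbf 1_{E_k}]$, and
\[
\sum_k2^kI_k\le4\,\E[t\,h(Z)]=4\Theta.
\]
By Cauchy--Schwarz, $\sum_k\sqrt{D_kI_k}\le2\Theta$. \qed

\paragraph{Proof of Theorem~\ref{thm:gap}(b).}
We use the construction of Section~\ref{sec:gap}, and write $q=q_j$ when $j$ is fixed.

\emph{Step 1: upper bounds.} Condition on $j$, which is independent of $Z$. The successive states of the algorithm, in reverse order, form a chain with $q$ entry links and $q$ pointer links. An entry link has displacement at most $1/(q\sqrt N)$ and information at most $\log M=6N\log2$.

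A pointer link has displacement at most $1/q$. It consists of the matrix $y$ after some number $i<q$ of rounds, together with $a_i$ and $a_{i+1}$. Let $A:=\{a_1,\dots,a_i\}$. Given $Z$ and all the rows drawn, the density of $y$ with respect to the uniform law is $2^{|A|}\mathbf 1\{y_{b,Z}=1\text{ for all }b\in A\}$. Hence, given only $(Z,a_i,a_{i+1})$, the squared density has integral $\E2^{|A\cap A'|}$, where $A'$ is a conditionally independent copy of $A$. Each freely drawn row of $A'$ falls in $A$ with probability at most $1/q$, so
\[
\E2^{|A\cap A'|}\le2(1+1/q)^q\le2e.
\]
Relative entropy is at most the logarithm of the integral of the squared density. Since the rows are independent of $Z$, the information of a pointer link is at most $\log(2e)<2$.

The conditional chain therefore has length at most $\sqrt{6\log2}+\sqrt2$. Applying Proposition~\ref{prop:upper} and averaging over $j$, we get $G(W;Z)\le\sqrt2\,(\sqrt{6\log2}+\sqrt2)<5$.

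For \eqref{eq:CRpoint}, run these $N$ chains in parallel, letting each remain still after it ends. Let $\rho_k$ be the marginal law of the $k$th link. The state determines $j$, and $j$ is independent of $Z$, so the density ratio is the one computed within the component. Use the inequality $\int\sqrt{\log(1+\mathrm d\mu/\mathrm d\nu)}\,\mathrm d\mu\le\sqrt{D(\mu\|\nu)+1}$ of \cite[Proposition 1]{CR}, followed by Jensen's inequality. Then \eqref{eq:CRpoint} is at most
\[
N^{-1/2}\big(\sqrt{6N\log2+1}+1\big)+\sqrt3+1\le C.
\]

\emph{Step 2: a measure of progress.} For $w=(y,a)\in\cW_j$, define
\[
f(w,z):=\sin\Big(\frac1q\sum_{b\ne a}y_{b,z}\Big).
\]
An entry edge does not change $f$, and a pointer edge changes it by at most $2/q$. For a random hypothesis $U$, let $\phi(U):=\E f(U,Z)-\E f(U,\tilde Z)$, where $\tilde Z$ is a copy of $Z$ independent of $(U,Z)$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
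\phi(U)\le\sqrt{2I(U;Z)}.
\end{equation}

We claim that $\phi(W)\ge1/5$. Condition on $j$ and the rows, and let $A:=\{a_1,\dots,a_q\}$. The sum in $f(W,Z)$ equals $|A|-1$ plus $q^2-|A|$ independent uniform signs. The conditional mean of $f(W,Z)$ is therefore
\[
\sin\Big(\frac{|A|-1}q\Big)\cos(1/q)^{q^2-|A|}\ge\frac45\cdot\frac{|A|-1}q\cdot\frac12.
\]
We have $\E[|A|\mid j]\ge q-\binom q2/q^2\ge q-1/2$ and $q\ge4$. Thus $\E f(W,Z)\ge1/4$. Columns other than $Z$ remain uniform and contribute mean zero, so $\phi(W)=(1-1/M)\,\E f(W,Z)\ge1/5$.

\emph{Step 3: progress along one link.} For each pair $u,v$, with $d=d(u,v)$, we write
\[
f(u,z)-f(v,z)=r(u,v,z)+s(u,v,z)
\]
with two properties. First, $s(u,v,Z)$ is $(4d/\sqrt N)$-subgaussian after centering. Second, $r=0$ unless $u,v$ lie in one component $\cW_j$ and $d\ge1/q_j$, in which case $|r|\le2/q_j$. There are three cases.
\begin{itemize}
\item If $d=N$, take $r=0$. Then $|s|\le2$, and Hoeffding's lemma applies.
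\item If $u,v\in\cW_j$ and $d<1/q$, a shortest path uses only entry edges. Take $r=s=0$.
\item If $u,v\in\cW_j$ and $1/q\le d<N$, let $\mathcal C$ be the set of columns in which the two matrices differ. Then $|\mathcal C|\le dq\sqrt N\le N^{3/2}2^{N+1}\le8^N$, so $\PP[Z\in\mathcal C]\le8^{-N}\le e^{-2N}$. Let $s$ be the difference $f(u,\cdot)-f(v,\cdot)$ on $\mathcal C$, and let $r$ be this difference off $\mathcal C$, each extended by zero. Off $\mathcal C$ only the pointer matters, so $|r|\le2/q$. Summing along a shortest path gives $|s|\le2d$. Proposition~\ref{prop:facts}(iv) applies to $s/(2d)$.
\end{itemize}

Now take a link $(U,V)$, and put $D:=\E d^2(U,V)$, $I:=I(U,V;Z)$ and
\[
p_j:=\PP\big[U,V\in\cW_j,\ d(U,V)\ge1/q_j\big].
\]
Proposition~\ref{prop:upper}(i), applied to the centered version of $s$, gives
\[
\phi(U)-\phi(V)\le4\sum_jp_j/q_j+6\sqrt{DI/N}.
\]
Suppose that $p_j\le2/N$ for all $j$. We have $\sum_jp_j/q_j^2\le D$. For $\rho>0$, split the sum according to whether $1/q_j\le\rho$. Since the $q_j$ are distinct powers of two,
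\[
\sum_jp_j/q_j\le4\rho/N+D/\rho.
\]
The infimum of the right side over $\rho$ is $4\sqrt{D/N}$. If also $I\ge1/200$, then $15\sqrt I\ge1$, and we conclude that
\begin{equation}\label{eq:progress}
\phi(U)-\phi(V)\le16\sqrt{D/N}+6\sqrt{DI/N}\le\frac{246}{\sqrt N}\len(U,V).
\end{equation}

\emph{Step 4: an arbitrary chain.} Since $\phi(W_0)\ge1/5$ and $\phi(W_K)=0$, there is a first index $k_*$ with $\phi(W_{k_*})<1/10$. By \eqref{eq:pinsker}, $I_k\ge I(W_{k-1};Z)\ge1/200$ for $1\le k\le k_*$.

If $\sum_{k\le k_*}\sqrt{D_k}>\sqrt N$, then the chain has length at least $\sqrt N/15$. Otherwise $\sum_{k\le k_*}D_k\le N$. Different components are at distance $N$, so the probability that the chain changes component by time $k_*$ is at most $\sum_{k\le k_*}D_k/N^2\le1/N$. Hence $\PP[W_k\in\cW_j]\le2/N$ for all $j$ and all $k\le k_*$. Thus \eqref{eq:progress} holds for each of the first $k_*$ links. Summing it gives
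\[
\frac1{10}\le\frac{246}{\sqrt N}\sum_{k\le k_*}\len(W_{k-1},W_k).
\]
In either case the length is at least $\sqrt N/2500$. \qed

\subsection{Proofs for Section~\ref{sec:prod}}

\paragraph{Proof of Theorem~\ref{thm:prod}.}
Running $m$ independent copies of a chain multiplies every $D_k$ and every $I_k$ by $m$. On any metric space, therefore,
\begin{equation}\label{eq:subadd}
G(W^m;Z^m)\le\sqrt2\,\Lambda(W^m;Z^m)\le\sqrt2\,m\,\Lambda(W;Z).
\end{equation}

For the converse, we may assume that $\Delta:=\diam(\cW)>0$. Write $\Lambda(R)$ for the value of $\Lambda$ under a joint law $R$ on $\cW\times\cZ$. Fix $\varepsilon\in(0,1)$. For $w\in\cW^m$ and $z\in\cZ^m$, let $R_{w,z}$ be their joint empirical distribution, and set
\[
\Phi(w,z):=m\big(\Lambda(R_{w,z})-\varepsilon\big)_+.
\]

\emph{Step 1: admissibility.} Fix distinct $u,v\in\cW^m$. The joint empirical distribution of $(u,v,z)$ is a link from $R_{u,z}$ to $R_{v,z}$. Its mean squared displacement is $d_m^2(u,v)/m$. Denote its information by $\hat I$. Proposition~\ref{prop:upper}(ii) gives
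\[
|\Phi(u,z)-\Phi(v,z)|\le d_m(u,v)\sqrt{m\hat I}.
\]
A single link to $w_0$ shows that $\Lambda(R_{u,z})$ and $\Lambda(R_{v,z})$ are at most $\Delta\sqrt{\hat I}$. Hence both values of $\Phi$ vanish unless $\hat I\ge c:=\varepsilon^2/\Delta^2$. The variable
\[
\xi:=\sqrt2\,\frac{\Phi(u,Z^m)-\Phi(v,Z^m)}{d_m(u,v)}
\]
therefore satisfies $\xi^2/2\le m\hat I\,\mathbf 1\{\hat I\ge c\}$.

There are at most $T_m:=(m+1)^{|\cW|^2|\cZ|}$ joint types. With $u,v$ fixed and $Z^m$ i.i.d., a joint type $R$ has probability at most $\exp(-mD(R_{Z|UV}\|P_Z|R_{UV}))\le e^{-m\hat I}$; see \cite[Chapter 2]{CK}. Thus
\[
\E e^{(1-\varepsilon)\xi^2/2}\le1+T_me^{-\varepsilon cm}\longrightarrow1,
\]
uniformly in $u,v$. In particular, $\E\xi\to0$ uniformly. The variable $\zeta:=(1-\varepsilon)(\xi-\E\xi)$ satisfies $\zeta^2\le(1-\varepsilon)\xi^2+(\E\xi)^2/\varepsilon$ by convexity. So $\E e^{\zeta^2/2}\to1$ uniformly as well. By Proposition~\ref{prop:facts}(ii), for all large $m$ the function
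\[
X(w,z):=\sqrt2\,(1-\varepsilon)\big(\Phi(w,z)-\E\Phi(w,Z^m)\big)
\]
is admissible. The same count of types gives
\[
\max_w\E\Phi(w,Z^m)\le m\Delta\sqrt{\log|\cZ|}\;T_me^{-cm}\longrightarrow0.
\]

\emph{Step 2: the value of $X$.} We check that $R\mapsto\Lambda(R)$ is lower semicontinuous at $P_{WZ}$. Let $R_i\to P_{WZ}$. Write $P_i$ for the $\cZ$-marginal of $R_i$ and $Q_i$ for its conditional law of $W$ given $Z$. Take a chain for $R_i$, keep its conditional law given $Z$, and replace $P_i$ by $P_Z$. Its last element is still independent of $Z$. Each $D_k$ grows by a factor of at most $\theta_i:=\max_zP_Z(z)/P_i(z)$. So does each $I_k$, because
\[
I(U,V;Z)=\min_\rho\sum_zP_Z(z)\,D(P_{UV|Z=z}\|\rho).
\]
Hence $\Lambda(P_Z\otimes Q_i)\le\theta_i\Lambda(R_i)$, and $\theta_i\to1$. A maximal coupling of $Q_i$ with $P_{W|Z}$ is a link whose length tends to zero, so $\Lambda(P_Z\otimes Q_i)\to\Lambda(P_{WZ})$. This proves lower semicontinuity.

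The law of large numbers and Fatou's lemma now give $\liminf_m\E\Phi(W^m,Z^m)/m\ge\Lambda(W;Z)-\varepsilon$. By Step 1,
\[
\liminf_{m\to\infty}\frac1m\,G(W^m;Z^m)\ge\sqrt2\,(1-\varepsilon)\big(\Lambda(W;Z)-\varepsilon\big).
\]
Let $\varepsilon\downarrow0$. \qed

\paragraph{Proof of Corollary~\ref{cor:tensor}.}
The first statement follows from \eqref{eq:subadd}, Theorem~\ref{thm:geo} and $32\sqrt2<46$. For the second, apply Theorem~\ref{thm:prod} to the example of Theorem~\ref{thm:gap}(b), in which $\log|\cZ|=6N\log2$. \qed

\end{document}
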